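\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\TilO}{\tilde{\mathcal O}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}

\title{Optimal Optimistic Reinforcement Learning\\ using Randomly Refreshed Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

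\begin{abstract}
We consider regret minimisation over $T$ rounds in an unknown Markov decision process with $S$ states, $A$ actions, diameter $D$ and optimal bias span $H\le D$. We propose an optimistic algorithm, UCRL-R, that discards its data at random times. Without prior knowledge, its regret is $\TilO(\sqrt{HSAT}+DSA)$. If $H$ is known, its regret is $\TilO(\sqrt{HSAT})$ for every $T$, even when $D$ is infinite. The best earlier guarantee reaches this rate only for $T\ge HS^3A$. With a second tuning, which uses $T$ and $D$, its expected regret is $\mathcal O(\sqrt{DSAT}+DSA\ln^2(SAT))$. This matches the lower bound up to a universal constant as soon as $T\ge DSA\ln^4(DSA)$.
\end{abstract}

\section{Introduction}

\paragraph{Reinforcement Learning.}
A learner acts for $T$ rounds in an environment that it does not know and that is never reset. In round $t$ it sees a state $s_t$, chooses an action $a_t$, collects a reward $r_t\in[0,1]$ and moves to a state $s_{t+1}$. We study the undiscounted problem, with the environment modelled as a \emph{Markov decision process} (MDP).

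\paragraph{Finite communicating MDP.}
The MDP has a set $\cS$ of $S$ states and a set of $A$ actions. Playing a pair $x=(s,a)$ produces an \emph{outcome} $(r,s')\in[0,1]\times\cS$ with an unknown law $P_x$, independently of the past. For a bounded function $f$ on $[0,1]\times\cS$, we write $P_xf$ and $\Var_x(f)$ for its mean and variance, and $\spn(f)=\sup f-\inf f$. We regard $r$ and every vector $V\in\mathbb R^{\cS}$ as such functions.

\begin{definition}[Diameter]
Let $d_z(s)$ be the least expected number of rounds in which a policy reaches the state $z$ from $s$, with $d_z(z)=0$. The diameter is $D=\max\{1,\max_{s,z}d_z(s)\}$. The MDP is communicating if $D<\infty$.
\end{definition}

We also allow weakly communicating MDPs, where $D$ may be infinite. In these MDPs the optimal gain $g^*\in[0,1]$ does not depend on the initial state, and there is a bias vector $h^*$ with
\begin{equation}\label{eq:bellman}
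g^*+h^*(s)=\max_a P_{s,a}(r+h^*)\qquad\text{for all }s
\end{equation}
\citep{puterman}. We put $H=\max\{1,\spn(h^*)\}$. Then $H\le D$ \citep{regal}. The learner is judged by
\[
\Reg(T)=\sum_{t=1}^T(g^*-r_t).
\]

\paragraph{Optimistic Reinforcement Learning.}
\citet{jaksch} proved a lower bound of $\Omega(\sqrt{DSAT})$. Their algorithm UCRL2 has regret $\TilO(DS\sqrt{AT})$,\footnote{$\TilO$ hides factors polynomial in $\ln(SAT/\delta)$, where $\delta$ is the failure probability. The symbols $\mathcal O$ and $\lesssim$ hide only universal constants.} and most later algorithms keep its three components:
\begin{enumerate}
\item an optimistic estimate of what each state-action pair yields;
\item a planner that turns these estimates into a policy;
\item a rule, usually the doubling of a visit count, for ending an episode and planning again.
\end{enumerate}
Sharper confidence sets and span constraints were introduced by \citet{filippi}, \citet{regal} and \citet{scal}. Our starting point is UCRL-V, for which \citet{ucrlv} state a high-probability bound of order
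\begin{equation}\label{eq:ucrlv}
\sqrt{DSAT\,\min\{\ln(D+1),S\}\,L\,\iota}+DSA\,L\,\iota,
\qquad L=\ln\Big(2+\frac T{SA}\Big),\quad \iota=\ln\frac{4SAL}{\delta}.
\end{equation}
Their proof uses a comparison of visit counts in the true and optimistic MDPs whose last step is only outlined. We have not verified that step, and we use none of their lemmas.

\citet{ebf} obtained the leading term $\TilO(\sqrt{HSAT})$ with an intractable algorithm that knows $H$. \citet{pmevi} obtained it with a tractable algorithm that does not. In both cases this term dominates only for very large $T$. The best lower-order terms we know of are those of FOCUS \citep{focus}. Its worst-case regret is $\TilO(\sqrt{HSAT}+HS^2A)$ if $H$ is known, and $\TilO(\sqrt{HSAT}+H^2S^3A)$ otherwise. The same paper shows that a learner without prior knowledge cannot have a lower-order term $H^\alpha SA$ with $\alpha<2$. Table~\ref{tab:compare} summarises these results.

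Two gaps remain. The first is the extra power of $S$, which comes from evaluating a value function on the very data that produced it. \citet{settling} removed it for episodic MDPs with a separate kernel at each step. Their proof needs the value function of a step to be independent of the data of earlier steps, and this has no analogue when a single kernel is used forever. The second gap is the logarithm in the leading term. \citet{loggap} removed it for the same episodic model, with a lower-order term quadratic in $S$. Such a removal is not always possible: it fails for horizon-free episodic MDPs \citep{chen}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Algorithm & Knows $H$ & Regret is $\TilO(\sqrt{HSAT})$ once $T$ exceeds\\
\midrule
PMEVI-DT \citep{pmevi} & no & $H^{10}S^{40}A^{20}$\\
FOCUS \citep{focus} & no & $H^2S^3A$\\
UCRL-R (this paper) & no & $H^2SA$\\
\midrule
EBF \citep{ebf} & yes & $H^6S^4A^4+H^6S^6A^2+H^3S^{12}A^3$\\
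FOCUS \citep{focus} & yes & $HS^3A$\\
UCRL-R (this paper) & yes & (all $T$)\\
\bottomrule
\end{tabular}
\caption{Weakly communicating MDPs. The earlier thresholds are as reported by \citet{focus}.}
\label{tab:compare}
\end{table}

\paragraph{Our Contributions.}
\begin{itemize}
\item We propose UCRL-R (Section~\ref{sec:method}). It replaces the doubling rule by a memoryless random rule that discards old data.
\item We prove that its regret is $\mathcal O(\sqrt{HSAT\iota})+\TilO(DSA)$ without prior knowledge (Theorem~\ref{thm:hp}). The precise bound implies \eqref{eq:ucrlv} up to a constant. In the leading term it replaces $D$ by $H$ and removes two of the three logarithms.
\item For weakly communicating MDPs, we reduce the lower-order terms $HS^2A$ and $H^2S^3A$ to $HSA$ and $H^2SA$ (Corollary~\ref{cor:range}).
\item We prove that the minimax expected regret over communicating MDPs is $\Theta(\sqrt{DSAT})$ for $T\ge DSA\ln^4(DSA)$ (Theorem~\ref{thm:exp} and Corollary~\ref{cor:minimax}). To our knowledge, no earlier bound matches the lower bound up to a constant, even as $T\to\infty$.
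\end{itemize}
Section~\ref{sec:theory} states the results and explains the argument. The appendices contain the complete proofs.

\section{Methodology}\label{sec:method}

UCRL-R (Algorithm~\ref{alg}) splits the outcomes of each pair $x$ into consecutive disjoint \emph{batches} $b=(x,j)$, $j\ge1$, of sizes $n_b$. At any time, one batch of each pair is \emph{active} and is used for planning, while the next one is collected in a buffer. The \emph{initial} batch $(x,0)$ contains no outcomes and has nominal size $n_{x,0}=1$.

\begin{algorithm}[ht]
\caption{UCRL-R}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $t\gets1$. All initial batches are active and all buffers are empty.
\For{episodes $k=1,2,\dots$}
\State \textbf{Plan:} from the active batches, compute a policy $\pi$ that satisfies \eqref{eq:greedy}.
\Repeat
\State Play $x_t=(s_t,\pi(s_t))$ and append $(r_t,s_{t+1})$ to the buffer of $x_t$.
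\State Let $b_t$ be the active batch of $x_t$, and let $n_t=n_{b_t}$.
\State Draw $\xi_t\sim\mathrm{Bernoulli}(1-e^{-1/(16n_t)})$.
\If{$\xi_t=1$}
\State \textbf{Refresh:} discard $b_t$, activate the buffer of $x_t$, and open an empty buffer.
\EndIf
\State $t\gets t+1$.
\Until{a refresh has occurred}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Constructing the Optimistic Indices}

For a batch $b$ with outcomes $Y_1,\dots,Y_n$, a bounded function $f$ and a scale $\tau>0$, let
\begin{equation}\label{eq:M}
M_b^\tau(f)=\min\Big\{c\ge\sup f:\ \prod_{i=1}^n\big(c-f(Y_i)\big)^{1/n}\ge\tau\Big\}-\tau .
\end{equation}
For large $\tau$, this is roughly the sample mean of $f$ plus its sample variance divided by $2\tau$. Given a penalty function $\psi_b\ge0$, the \emph{index} of the batch is
\begin{equation}\label{eq:U}
U_b(V)=\min\Big\{1+\max V,\ \inf_{\tau>0}\Big[M_b^\tau(r+V)+\frac{\psi_b(\tau)}{n_b}\Big]\Big\}.
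\end{equation}
For an initial batch, $U_b(V)=1+\max V$.

With a linear penalty, \eqref{eq:U} is the dual form \citep{honda} of a maximum over a Kullback--Leibler ball, as in KL-UCRL \citep{filippi}. Our ball is in general too small to contain the true kernel. As in \citet{mvp}, the index is monotone in $V$, so it only has to be optimistic at a few fixed vectors.

\subsection{Modified Extended Value Iteration}

Let $U_x$ be the index of the active batch of $x$. For a planning horizon $N\ge1$ and a level $B\in[1,\infty]$, define
\begin{equation}\label{eq:L}
\cL V=\frac N{N+1}\,\clip_B\Big(\max_aU_{\cdot,a}(V)\Big),\qquad \clip_B(v)(s)=\min\{v(s),\,B+\min v\}.
\end{equation}
This map is a contraction (Lemma~\ref{lem:plan}). With $V$ its fixed point, the algorithm plays any policy $\pi$ such that
\begin{equation}\label{eq:greedy}
U_{s,\pi(s)}(V)\ge\max_aU_{s,a}(V)-1/N\qquad\text{for all }s.
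\end{equation}
Clipping comes from \citet{scal} and the discounted approximation from \citet{wei}. Solving the clipped discounted equation in every episode follows \citet{focus}. We use two tunings.

\medskip\noindent\textbf{Tuning I} has inputs $\delta\in(0,1)$ and $B$. The horizon $N$ is the largest size of an active batch. For $b=(x,j)$ with $j\geq1$,
\[
\psi_b(\tau)=\ell_b\tau,\qquad \ell_b=4\ln\big(96S^2Aj^2\log_2(4n_b)/\delta\big).
\]
\textbf{Tuning II} has inputs $T$ and $1\le\bar H\le\bar D<\infty$. It sets $B=\infty$, $N=T$ and
\[
\psi_b(\tau)=2\sqrt{\theta(\tau+48\bar D)},\qquad
\theta=\sqrt{\frac{\bar HT}{SA}}+432\bar D\Lambda^2,\qquad \Lambda=\ln(33SAT^2).
\]

The quantity $M_b^\tau$ can be found by bisection. It is $1$-Lipschitz in $\tau$, and only scales with $\psi_b(\tau)\le n_b(N+1)$ matter, so a one-dimensional grid search evaluates the index. Iterating $\cL$ for $\mathcal O(N\ln 2N)$ steps gives \eqref{eq:greedy}. The running time is therefore polynomial.

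\subsection{Scheduling the Adaptive Episodes}\label{sec:schedule}

A batch of size $n$ stays active for a geometric number of visits, with mean about $16n$, and these visits form the next batch. Equivalently,
\begin{equation}\label{eq:sizes}
n_{x,j+1}=\lceil16\,n_{x,j}E_{x,j}\rceil,
\end{equation}
where the $E_{x,j}$ are independent exponential variables of mean one. We call this the \emph{random refresh rule}. The analysis uses two of its features: a discarded batch is never used for planning again, and every visit to an active batch has the same chance of being its last.

We make one exception. In Tuning I with $\ln(1/\delta)>SA$, randomisation is unnecessary, and we refresh when the buffer holds $16n_t$ outcomes. This amounts to taking $E_{x,j}=1$.

\section{Theoretical Analysis}\label{sec:theory}

Recall $L$ and $\iota$ from \eqref{eq:ucrlv}. Below, $C$ is a universal constant.

\begin{theorem}[High-probability regret of UCRL-R]\label{thm:hp}
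Run Tuning I with $B\ge H$ on a weakly communicating MDP. For every $T\ge1$, with probability at least $1-\delta$,
\[
\Reg(T)\le C\sqrt{HSAT\,\iota}+C\min\{B,D\}\,SA\,L\,\big(\iota+\min\{S,L\}\big).
\]
\end{theorem}

Tuning I does not use $T$, and the choice $B=\infty$ needs no knowledge of the MDP. Appendix~\ref{app:cor} checks that this choice gives a bound that is never worse than \eqref{eq:ucrlv} by more than a constant factor.

\begin{corollary}\label{cor:range}
For every $T\ge1$, Tuning I has the following regret with probability at least $1-\delta$.
\begin{enumerate}
\item With $B=\infty$: $\TilO(\sqrt{HSAT}+DSA)$, and also $\TilO(\sqrt{DSAT})$.
\item With a known bound $B\ge H$: $\TilO(\sqrt{HSAT}+BSA)$, and also $\TilO(\sqrt{BSAT})$.
\item With $B=\max\{1,\sqrt{T/(SA)}\}$: $\TilO(\sqrt{HSAT})$ if $T\ge H^2SA$, and at most $H^2SA$ otherwise.
\end{enumerate}
\end{corollary}

\begin{theorem}[Expected regret of UCRL-R]\label{thm:exp}
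Run Tuning II on a communicating MDP with $H\le\bar H$ and $D\le\bar D$. Then
\[
\E\,\Reg(T)\le C\sqrt{\bar HSAT}+C\bar DSA\ln^2(2SAT).
\]
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $S,A\ge10$, $D\ge\max\{1,20\log_AS\}$ and $T\ge DSA\ln^4(DSA)$. The minimax expected regret over MDPs with $S$ states, $A$ actions and diameter at most $D$ lies between $0.015\sqrt{DSAT}$ and $C\sqrt{DSAT}$.
\end{corollary}

\paragraph{Proof Sketch.}
Put $R=\min\{B,D\}$ in Tuning I, where we may assume $R<\infty$, and $R=\bar D$ in Tuning II. In both cases $H\le R$. Let
\[
\tau_0=48R,\qquad f^*=r+h^*,\qquad \sigma_x^2=\Var_x(f^*),\qquad \Delta(s,a)=g^*+h^*(s)-P_{s,a}f^*\in[0,2H].
\]
By telescoping,
\begin{equation}\label{eq:gaps}
\Reg(T)=\sum_{t\le T}\Delta(x_t)+\sum_{t\le T}\big[P_{x_t}f^*-f^*(r_t,s_{t+1})\big]+h^*(s_{T+1})-h^*(s_1).
\end{equation}
The second sum is a martingale, so the task is to bound the first.

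For a non-initial batch $b$ of $x$ and $\tau\ge2\spn(f)$, we measure how much $b$ overestimates $f$ by
\begin{equation}\label{eq:Z}
Z_b^\tau(f)=\bigg[-\sum_{i=1}^{n_b}\ln\Big(1-\frac{f(Y_i)-P_xf}{\tau}\Big)-\frac{2n_b\Var_x(f)}{\tau^2}\bigg]_+ .
\end{equation}
For a vector $W$, let $Z_b(W)=Z_b^{\tau_0}(W)$ if $b$ is non-initial and $\spn(W)\le4R$, and let $Z_b(W)=0$ otherwise. Let $V_t$ and $N_t$ be the fixed point and the horizon in force in round $t$, and put $W_t=V_t-h^*$. We define the \emph{shortfall}, the \emph{excess} and the \emph{overfit} by
\begin{gather*}
\Gamma_t=\Big[g^*-\frac{\min V_t}{N_t}\Big]_+,\qquad
e_b=\Big[\inf_{\tau>0}\Big\{M_b^\tau(f^*)+\frac{\psi_b(\tau+\tau_0)}{n_b}\Big\}-P_xf^*\Big]_+,\\
Z_t=Z_{b_t}(W_t)\,\mathbf 1\{\spn(W_t)\le3R\},
\end{gather*}
with $e_b=\tau_0$ for initial batches. Let $m=\sum_{t\le T}\xi_t$ be the number of refreshes. We say that a random variable $X\ge0$ has \emph{unit tail} if $\Prob(X>y)\le e^{-y}$ for all $y\ge0$.

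\begin{lemma}[Regret decomposition]\label{lem:decomp}
There is a variable $X$ with unit tail such that, on the event that $\spn(V_t)\le\frac32R$ for all $t\le T$,
\[
\sum_{t\le T}\Delta(x_t)\le2\sum_{t\le T}\Big(\Gamma_t+e_{b_t}+\frac{\tau_0Z_t+1}{n_t}\Big)+\frac92R(m+1)+96RX .
\]
\end{lemma}

The next three lemmas concern the random refresh rule. First, it creates as few episodes as doubling does.

\begin{lemma}[Bounding the number of episodes]\label{lem:episodes}
$\E m\lesssim SAL$. For $\delta_0\in(0,1)$, with probability at least $1-\delta_0$, we have $m\lesssim SAL+\ln(1/\delta_0)$.
\end{lemma}

\subparagraph{Removing $S$ from the lower-order term.}
For a fixed $W$, the variable $Z_b(W)$ is of order one. But $W_t$ depends on the data, and a bound that is uniform in $W$ only gives $Z_t=\TilO(S)$. This is the source of the term $S^2A$. We do not improve this bound round by round. Instead we look only at the rounds in which a batch is discarded.

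\begin{lemma}[Overfit at the time of discard]\label{lem:discard}
There is a variable $X$ with unit tail such that $\sum_{t\le T}\xi_tZ_t\le m\Lambda+X$.
\end{lemma}

When a batch is discarded, $V_t$ depends on it through a single number, the value of its index. Apart from that, $V_t$ depends only on batches that are discarded later or never. Hence, if the batches are revealed in the \emph{reverse} order of their discards, each is fresh when its turn comes. We pay only for guessing the order and one number per batch.

The reduction to one number is the leave-one-out argument of \citet{agarwal} and \citet{li}. Disjoint batches and a union bound over update orders come from \citet{settling}. The new point is that the discard order supplies the independence that they obtain from the steps of an episode. Reading a resampling process backwards is also the idea of entropy compression \citep{moser}.

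It remains to pass from the last visit of each batch to all its visits. Since the rule is memoryless, the last visit is a fair sample of the others, much as Poisson arrivals see time averages \citep{wolff}. Let $\cF_t$ be the history of the run up to and including the choice of $x_t$.

\begin{lemma}[From discards to visits]\label{lem:hazard}
Let $\phi_t\ge0$ be $\cF_t$-measurable. Then $\E\sum_{t\le T}\phi_t/n_t\le17\,\E\sum_{t\le T}\xi_t\phi_t$. If also $\phi_t\le K$ for a constant $K$, then with probability at least $1-\delta_0$,
\[
\sum_{t\le T}\frac{\phi_t}{n_t}\le34\sum_{t\le T}\xi_t\phi_t+34K\ln(1/\delta_0).
\]
\end{lemma}

Together, these lemmas give $\sum_tZ_t/n_t=\TilO(SA)$. In Tuning I the indices are optimistic with high probability, so the shortfall is negligible, and the excess gives the leading term.

\subparagraph{Removing the logarithm from the leading term.}
Tuning II accepts a small failure of optimism, as MOSS does for bandits \citep{moss}. Following an idea of \citet{loggap}, we weight this failure by the occupancy of an optimal policy. The square-root penalty makes the expected failure at $x$ of order $\sigma_x^2/\theta$, and the stationary average of $\sigma_x^2$ is $\mathcal O(H)$. The expected regret is then $\mathcal O(HT/\theta+SA\theta)$, and $\theta$ balances the two terms.

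\section{Conclusion}

Discarding data at memoryless random times makes the lower-order term of the regret linear in $SA$. With a scale-dependent penalty, it also gives the minimax rate for communicating MDPs up to a constant, once $T$ exceeds $DSA$ by a polylogarithmic factor.

Tuning II uses $T$ and a bound on $D$, and we do not know whether this is necessary. The exact rate for $DSA\le T\le DSA\ln^4(DSA)$ also remains open. Our bounds are stated for the worst case, so the variance-dependent bound of \citet{focus} can be smaller on nearly deterministic MDPs. Finally, we have not optimised the constants and we report no experiments.

\appendix

\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
$L,\ \iota,\ \Lambda$ & $\ln(2+T/(SA))$,\ \ $\ln(4SAL/\delta)$,\ \ $\ln(33SAT^2)$\\
$b_t,\ n_t,\ \xi_t$ & active batch of $x_t$, its size, and the refresh indicator\\
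$\hat P_bf$ & sample mean of $f$ over the batch $b$\\
$\hat p_b,\ p_x$ & empirical and true laws of the next state\\
$\cQ$ & the grid $\{0,\frac1T,\frac2T,\dots,T+1\}$, with $|\cQ|\le3T^2$\\
$V^{x,q}$ & fixed point of \eqref{eq:L} when $U_x$ is replaced by the constant $q$\\
$u_z$ & a fixed transform of $-d_z$ (Lemma~\ref{lem:fixed})\\
$\omega(y)$ & $\min\{y,1/y\}^{1/2}$, with $\omega(0)=0$\\
\bottomrule
\end{tabular}
\end{center}

We realise the run as follows. First draw all batch sizes by \eqref{eq:sizes}. Then fill each non-initial batch of $x$ with independent outcomes of law $P_x$. The run reads the outcomes of $x$ in order, and refreshes $x$ when it reaches the end of a batch. Since the geometric law is memoryless, this run has the same law as Algorithm~\ref{alg}. Statements about a fixed batch are conditional on all the sizes. The filtration $\cF_t$ contains only what the run has revealed.

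Sums over $t$ run from $1$ to $T$. In both tunings, $n_t\le N_t\le T$ for these $t$. We often use that $[G]_+$ has unit tail whenever $\E e^G\le1$, and that a variable with unit tail has mean at most one.

\section{Proofs of Section~\ref{sec:theory} (Theoretical Analysis)}

This appendix uses the lemmas of Appendices~\ref{app:link}--\ref{app:tech}, whose proofs do not depend on it.

\subsection{Proof of the Regret Decomposition (Lemma~\ref{lem:decomp})}

Work on the stated event, where $\spn(W_t)\le3R$. Fix $t$ and drop it from the notation. If $b$ is non-initial, write $r+V=f^*+W$. Lemma~\ref{lem:index}(b) gives $M_b^{\tau+\tau_0}(r+V)\le M_b^\tau(f^*)+M_b^{\tau_0}(W)$ for every $\tau>0$. By Lemma~\ref{lem:index}(d),
\[
U_b(V)\le P_xf^*+e_b+P_xW+\frac{2\Var_x(W)}{\tau_0}+\frac{\tau_0Z}{n}.
\]
This also holds for an initial batch, because $1+\spn(V)\le\tau_0$.

Clipping only lowers values, so \eqref{eq:greedy} gives $(1+1/N)V(s)\le U_b(V)+1/n$. Substitute $V=W+h^*$ and $P_xf^*=g^*+h^*(s)-\Delta(x)$. This yields
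\[
P_xW-W(s)\ge\Delta(x)-\Big(\Gamma+e_b+\frac{\tau_0Z+1}{n}\Big)-\frac{\Var_x(W)}{24R}.
\]
The vector $W_t$ changes at most $m$ times. Lemma~\ref{lem:drift}(b) with $K=3R$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}

Since $\Reg(T)\le T$, we may assume $T\ge RSA\iota$. Let $\delta_0=\delta/12$, so that $\ln(1/\delta_0)\lesssim\iota$. We intersect at most twelve events, each of which fails with probability at most $\delta_0$. Put $\ell_b=1$ for initial batches.

\paragraph{Step 1: Confidence events.}
Let $\tau_b=\tau_0+\sigma_x\sqrt{n_b/\ell_b}$. We require the following for all non-initial batches $b=(x,j)$:
\begin{enumerate}
\item[(E1)] $U_b(v)\ge P_x(r+v)$ for $v=h^*$ and, if $D<\infty$, for all $v=u_z$;
\item[(E2)] $Z_b^{\tau_b}(f^*)\le\ell_b$;
\item[(E3)] $n_b\KL(\hat p_b\|p_x)\le2S+\ell_b$.
\end{enumerate}
By Lemma~\ref{lem:optimism}, (E1) fails for a given $b$ and $v$ with probability at most $\delta_0/(4S^2Aj^2)$, and there are at most $2S$ vectors $v$. By Lemma~\ref{lem:index}(d) and Fact~\ref{fact:kl}, each of (E2) and (E3) fails for a given $b$ with probability at most $e^{-\ell_b/2}$. Summing over batches, each of the three events fails with probability at most $\delta_0$.

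\paragraph{Step 2: Span, shortfall and excess.}
Clipping gives $\spn(V_t)\le B$. If $D<\infty$, then (E1), Lemma~\ref{lem:fixed}(a) and Lemma~\ref{lem:plan}(c) give $\spn(V_t)\le\frac32D$. So Lemma~\ref{lem:decomp} applies.

Let $v=N_tg^*+h^*-\max h^*$. By (E1) and \eqref{eq:bellman}, $\max_aU_{\cdot,a}(v)\ge g^*+v$. Since $\spn(v)\le B$ and $v\le N_tg^*$, we get $\cL v\ge\frac{N_t}{N_t+1}(g^*+v)\ge v$. Hence $V_t\ge v$, and
\begin{equation}\label{eq:short1}
\Gamma_t\le H/N_t\le R/n_t .
\end{equation}
Taking $\tau=\tau_b$ in the definition of $e_b$, and using Lemma~\ref{lem:index}(d) and (E2),
\begin{equation}\label{eq:excess1}
e_b\le4\sigma_x\sqrt{\ell_b/n_b}+3\tau_0\ell_b/n_b .
\end{equation}
This holds for initial batches too. Finally, (E3) and Lemma~\ref{lem:index}(e) give $Z_t\le2S+\ell_{b_t}$.

\paragraph{Step 3: Sums over the schedule.}
Let $\kappa=\sqrt{SA/(HT)}$ and $\omega_t=\omega(\kappa\sigma_{x_t}\sqrt{n_t})$. We claim that
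\begin{equation}\label{eq:sums}
m+\sum_t\frac1{n_t}\lesssim SAL,\qquad
\sum_t\frac{\omega_t}{n_t}\lesssim SA,\qquad
\sum_t\frac{Z_t}{n_t}\lesssim SAL\big(\iota+\min\{S,L\}\big).
\end{equation}
Note that the first bound implies $\ell_{b_t}\lesssim\iota$. Indeed, $b_t=(x_t,j)$ with $j\le m$, and $\log_2(4n_t)\le\log_2(4T)\lesssim SAL$.

Suppose first that $\ln(1/\delta)\le SA$, so that the rule is random and $\ln(1/\delta_0)\lesssim SA$. Each of the three bounds costs two events. The first follows from Lemma~\ref{lem:episodes} and from Lemma~\ref{lem:hazard} with $\phi_t=1$. For the second, each batch is discarded at most once, so
\[
\sum_t\xi_t\omega_t\le\sum_x\sum_j\omega(\kappa\sigma_x\sqrt{n_{x,j}})\le42\big(SA\ln2+\ln(1/\delta_0)\big).
\]
The last inequality holds with probability at least $1-\delta_0$, by Lemma~\ref{lem:sizes}(b), independence across pairs and Markov's inequality. Now apply Lemma~\ref{lem:hazard} with $\phi_t=\omega_t\le1$.

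For the third, let $\phi_t=\min\{Z_t,2S\}$, so that $Z_t\le\phi_t+\ell_{b_t}$. Lemmas~\ref{lem:discard} and~\ref{lem:hazard} give
\[
\sum_t\frac{\phi_t}{n_t}\le34m\Lambda+34(2S+1)\ln(1/\delta_0)\lesssim SAL(L+\iota),
\]
because $\Lambda\lesssim L+\iota$. The same sum is also at most $2S\sum_t1/n_t\lesssim S^2AL$. This proves \eqref{eq:sums}.

Suppose next that $\ln(1/\delta)>SA$. Then $n_{x,j}=16^j$, and each batch contributes at most $16$ to $\sum_t1/n_t$. If $x$ is visited $T_x$ times, then $m\le\sum_x\log_{16}(1+T_x)\lesssim SAL$ by concavity. This gives the first bound. The second holds because $\sum_j\omega(c4^j)\lesssim1$ uniformly in $c\ge0$. The third holds because now $Z_t\le2S+\ell_{b_t}\lesssim\iota$.

\paragraph{Step 4: The leading term.}
By Lemma~\ref{lem:fixed}(b) and $T\ge H\iota$, one more event gives $\sum_t\sigma_{x_t}^2\lesssim HT$. Since $y\le y^2+\omega(y)$ for all $y\ge0$,
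\[
\sum_t\frac{\sigma_{x_t}}{\sqrt{n_t}}\le\kappa\sum_t\sigma_{x_t}^2+\frac1\kappa\sum_t\frac{\omega_t}{n_t}\lesssim\sqrt{HSAT}.
\]
Insert this and \eqref{eq:short1}--\eqref{eq:sums} into Lemma~\ref{lem:decomp}. On the event $X\le\ln(1/\delta_0)$, the sum $\sum_t\Delta(x_t)$ obeys the bound of the theorem.

For the last event, apply Fact~\ref{fact:mart} to the martingale in \eqref{eq:gaps}, with $\eta=\frac12\sqrt{\iota/(HT)}\le1/(2H)$. The martingale is then $\lesssim\sqrt{HT\iota}$. The remaining term of \eqref{eq:gaps} is at most $H$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Here $\psi_b(\tau)=2\sqrt{\theta(\tau+\tau_0)}$. Put $\lambda=\sqrt{\theta/\tau_0}$, so that $\lambda\ge3\Lambda$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_t\Delta(x_t)\lesssim HT/\theta+SA\theta,
\end{equation}
since the theorem then follows from \eqref{eq:gaps} and the choice of $\theta$. For a batch $b$ of $x$, we write
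\[
y_b=\sigma_x\sqrt{n_b}/\theta,\qquad \tau_b=\max\{\tau_0,\sigma_x\sqrt{n_b}\}.
\]

\paragraph{Step 1: A lower envelope and the good event.}
Let $\mathcal B_x$ be the set of batches $(x,j)$ with $j\le T$ and $n_{x,j}\le T$. It is determined by the sizes, and it contains every batch of $x$ that is active in some round $t\le T$. Let $\underline V$ be the fixed point of \eqref{eq:L} for the maps $\underline U_x=\min_{b\in\mathcal B_x}U_b$. By Lemma~\ref{lem:plan}(a), $V_t\ge\underline V$ for all $t\le T$.

Let $\mathcal E$ be the event that
\[
Z_b(-u_z)\le\lambda-1\quad\text{and}\quad Z_b(h^*-\underline V^{x,q})\le\lambda-1
\qquad\text{for all }x,\ b\in\mathcal B_x,\ z\in\cS,\ q\in\cQ.
\]
The vector $\underline V^{x,q}$ does not depend on the outcomes of $x$. So Lemma~\ref{lem:index}(d) gives
\[
\Prob(\mathcal E^c)\le SAT(S+3T^2)e^{1-3\Lambda}\le1/T.
\]
Thus $\mathcal E^c$ contributes at most $2H\le\theta$ to \eqref{eq:goal}.

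\paragraph{Step 2: The span.}
Let $b$ be a non-initial batch of $x$, and let $W$ satisfy $\spn(W)\le4R$ and $Z_b(-W)\le\lambda$. Lemma~\ref{lem:index}(b) gives $M_b^\tau(f+W)\ge M_b^{\tau+\tau_0}(f)-M_b^{\tau_0}(-W)$. We bound the last term by Lemma~\ref{lem:index}(d), and note that $\tau_0\lambda=\sqrt{\theta\tau_0}\le\psi_b(\tau)/2$. For every bounded $f$, this gives
\begin{equation}\label{eq:lower}
\inf_{\tau>0}\Big[M_b^\tau(f+W)+\frac{\psi_b(\tau)}{n_b}\Big]\ge\inf_{\tau\ge\tau_0}\Big[M_b^\tau(f)+\frac{\sqrt{\theta\tau}}{n_b}\Big]+P_xW-\frac{\Var_x(W)}{24R}.
\end{equation}
Take $f=r$ and $W=u_z$, so that the infimum on the right is nonnegative. For $s\ne z$, let $x=(s,a)$ be the pair given by Lemma~\ref{lem:fixed}(a). On $\mathcal E$ we obtain $U_b(u_z)\ge u_z(s)+1$ for all $b\in\mathcal B_x$. The cap $1+\max u_z$, which is also the initial index, satisfies this inequality trivially. By Lemma~\ref{lem:plan}(c), $\underline V$ and all $V_t$ have span at most $\frac32D$ on $\mathcal E$. So Lemma~\ref{lem:decomp} applies on $\mathcal E$.

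\paragraph{Step 3: Reducing the shortfall to deficits.}
Define the \emph{deficits}
\[
\chi_b=\sup_{\tau\ge\tau_0}\Big[P_xf^*-M_b^\tau(f^*)-\frac{\sqrt{\theta\tau}}{n_b}\Big]_+,\qquad \chi(x)=\sum_{j\ge1}\chi_{x,j}.
\]
Work on $\mathcal E$ and let $W=\underline V-h^*$, so that $\spn(W)\le3R$. By Lemma~\ref{lem:round}, $Z_b(-W)\le\lambda$ for all $x$ and $b\in\mathcal B_x$. Hence \eqref{eq:lower} with $f=f^*$ gives
\begin{equation}\label{eq:envelope}
\underline U_x(\underline V)\ge\min\Big\{1+\max\underline V,\ \ P_xf^*-\chi(x)+P_xW-\frac{\Var_x(W)}{24R}\Big\}.
\end{equation}
Fix a policy $\pi^*$ that attains the maximum in \eqref{eq:bellman}, and a stationary law $\nu$ of its state-action pairs. Let $\alpha=g^*-\max\underline V/T$. We claim that $\alpha\le2\sum_x\nu(x)\chi(x)$.

We may assume $\alpha>0$. Then $\max\underline V<T$, so for $x=(s,\pi^*(s))$,
\[
\underline U_x(\underline V)\le(1+1/T)\underline V(s)<1+\max\underline V.
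\]
The second entry in \eqref{eq:envelope} is therefore at most $(1+1/T)\underline V(s)$. As $P_xf^*=g^*+h^*(s)$, this implies
\[
P_x(-W)-(-W)(s)\ge\alpha-\chi(x)-\frac{\Var_x(W)}{24R}.
\]
Lemma~\ref{lem:drift}(a), applied to $-W$ with $K=3R$, gives a vector $\Phi$ with $P_x\Phi-\Phi(s)\ge\alpha-2\chi(x)$ for all these pairs. The left side averages to zero under $\nu$, which proves the claim. Since $V_t\ge\underline V$ and $\spn(\underline V)\le\frac32D$,
\begin{equation}\label{eq:short2}
\sum_t\Gamma_t\le2T\sum_x\nu(x)\chi(x)+\tfrac32D\qquad\text{on }\mathcal E.
\end{equation}

\paragraph{Step 4: The expected deficit.}
Condition on the sizes and write $n=n_b$. If $y_b\ge1$, we use $M_b^\tau\ge\hat P_b$ to get
\[
\E\chi_b\le\frac{\sigma_x}{\sqrt n}=\frac{\sigma_x^2}{\theta y_b}\le\frac{\sigma_x^2}{\theta}\,\omega(y_b).
\]
Now let $y_b<1$, and put $\rho=\sqrt{\theta/(2\tau_b)}$. We split the supremum at $\tau_b$.

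Let $G=n(P_xf^*-\hat P_bf^*)/\tau_b$. By Fact~\ref{fact:mart}, $\E e^G\le\exp(n\sigma_x^2/\tau_b^2)\le e$. The supremum over $\tau\ge\tau_b$ is at most $(\tau_b/n)[G-\rho]_+$. Since $[v]_+\le e^{v-1}$, its mean is at most $(\tau_b/n)e^{-\rho}$.

Next let $\tau'=2^{-k}\tau_b$ with $k\ge0$. The supremum over $\tau\in(\tau'/2,\tau']$ is at most
\[
\big[P_xf^*-M_b^{\tau'}(f^*)-\sqrt{\theta\tau'/2}\,/n\big]_+ .
\]
Integrating Lemma~\ref{lem:index}(c), its mean is at most $(\tau'/n)e^{-\sqrt{\theta/(2\tau')}}\le(\tau'/n)e^{-\rho}$.

Summing, $\E\chi_b\le3(\tau_b/n)e^{-\rho}$. If $\tau_b=\tau_0$, this is at most $3\tau_0/(Tn)$, because $\rho=\lambda/\sqrt2\ge\Lambda$. Otherwise it equals $3(\sigma_x^2/\theta)\,y_b^{-1}e^{-1/\sqrt{2y_b}}\lesssim(\sigma_x^2/\theta)\,\omega(y_b)$.

We now sum over $j$ and average over the sizes with Lemma~\ref{lem:sizes}. This gives $\E\chi(x)\lesssim\sigma_x^2/\theta+\tau_0/T$. By \eqref{eq:short2} and Lemma~\ref{lem:fixed}(b),
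\begin{equation}\label{eq:short3}
\E\Big[\mathbf 1_{\mathcal E}\sum_t\Gamma_t\Big]\lesssim HT/\theta+R .
\end{equation}

\paragraph{Step 5: The expected excess.}
For a non-initial $b$ and $\tau\ge\tau_0$, Lemma~\ref{lem:index}(d) gives
\[
e_b\le\frac{2\sigma_x^2}\tau+\frac{\tau Z_b^\tau(f^*)}{n_b}+\frac{4\sqrt{\theta\tau}}{n_b}.
\]
Condition on the sizes. If $y_b<1$, take $\tau=\tau_b\le\theta$. Then
\[
\E[n_be_b]\le3\tau_b+4\sqrt{\theta\tau_b}\le7\theta\,\omega(y_b)+7\sqrt{\theta\tau_0}.
\]
If $y_b\ge1$, take $\tau=\theta$. Since $\theta y_b^2/n_b=\sigma_x^2/\theta$,
\[
e_b\le\frac{7\sigma_x^2}\theta+\frac\theta{n_b}\big[Z_b^\theta(f^*)-y_b^2\big]_+ ,
\]
and the bracket has mean at most $e^{-y_b^2}\le\omega(y_b)$. So $e_b'=[e_b-7\sigma_x^2/\theta]_+$ satisfies
\[
\E[n_be_b'\mid\text{sizes}]\le7\theta\,\omega(y_b)+7\sqrt{\theta\tau_0}
\]
in both cases, and also for initial batches. Lemma~\ref{lem:hazard} with $\phi_t=n_te'_{b_t}$, followed by Lemma~\ref{lem:sizes}, gives
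\[
\E\sum_te'_{b_t}\le17\sum_x\E\sum_{b\in\mathcal B_x}n_be_b'\lesssim SA\big(\theta+\Lambda\sqrt{\theta\tau_0}\big)\lesssim SA\theta .
\]
By Lemma~\ref{lem:fixed}(b), $\E\sum_t\sigma_{x_t}^2\lesssim HT+H^2$. Hence $\E\sum_te_{b_t}\lesssim HT/\theta+SA\theta$.

\paragraph{Step 6: The overfit.}
By Lemmas~\ref{lem:episodes}, \ref{lem:discard} and~\ref{lem:hazard},
\[
\E\sum_t\frac{\tau_0Z_t+1}{n_t}\le17\big(\tau_0(\Lambda\E m+1)+\E m\big)\lesssim\tau_0SA\Lambda^2\le SA\theta .
\]
The last two terms in Lemma~\ref{lem:decomp} also have mean $\lesssim SA\theta$. With \eqref{eq:short3} and Step 5, this proves \eqref{eq:goal}. \qed

\subsection{Proofs of the Corollaries}\label{app:cor}

Parts 1 and 2 of Corollary~\ref{cor:range} follow from Theorem~\ref{thm:hp}, from $\Reg(T)\le T$ and from $\min\{T,y\}\le\sqrt{Ty}$. In part 3, if $T\ge H^2SA$, then $B\ge H$ and $BSA=\sqrt{SAT}$. Otherwise $\Reg(T)\le T<H^2SA$.

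For Corollary~\ref{cor:minimax}, the lower bound is Fact~\ref{fact:lb}. For the upper bound, take $\bar H=\bar D=D$ in Theorem~\ref{thm:exp}. With $v=T/(DSA)\ge\ln^4(DSA)$, we have $\ln(2SAT)\le\ln(2v)+2\ln(DSA)\lesssim v^{1/4}$. So the second term is $\lesssim DSA\sqrt v=\sqrt{DSAT}$.

Finally we compare Theorem~\ref{thm:hp} with \eqref{eq:ucrlv} for $T\ge SA$. Let $k=\min\{\ln(D+1),S\}$. Since $\Reg(T)\le T$, it suffices to show that
\[
\min\big\{T,\ DSAL\min\{S,L\}\big\}\lesssim\sqrt{DSATkL}.
\]
If $\min\{S,L\}\le4k$, bound the outer minimum by the geometric mean. Otherwise $k=\ln(D+1)<L/4$. Then $T/(DSA)\ge e^{3L/4}/3\gtrsim L^3$, and so $DSAL^2\lesssim\sqrt{DSATL}$. \qed

\section{Linking the Overfit of a Batch to the Time of its Discard}\label{app:link}

\begin{proof}[Proof of Lemma~\ref{lem:discard}]
Condition on all the sizes.

\textbf{Step 1: A fixed order of discards.}
Fix $k\ge1$, pairs $x^1,\dots,x^k$ and numbers $q_1,\dots,q_k\in\cQ$. These are deterministic and need not describe the actual run. Let
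\[
J_i(x)=\#\{l<i:x^l=x\},\qquad c_i=(x^i,J_i(x^i)).
\]
If the pairs were refreshed in this order, the batches $(x,J_i(x))$ would be active just before the $i$-th refresh, and $c_i$ would be discarded at it. The batches $c_1,\dots,c_k$ are distinct.

Let $V^{(i)}$ be the fixed point of \eqref{eq:L} for the batches $(x,J_i(x))$, with the index of $x^i$ replaced by the constant $q_i$. We use the horizon that the algorithm would use with these batches, which depends only on their sizes. Put $\zeta_i=Z_{c_i}(V^{(i)}-h^*)$.

The vector $V^{(i)}$ does not depend on the outcomes in $c_i$, because that index has been replaced. It does not depend on the outcomes in $c_l$ for $l<i$ either, because $J_i(x^l)>J_l(x^l)$. This has two consequences. First, $\zeta_{i+1},\dots,\zeta_k$ do not depend on the outcomes in $c_i$. Second, by Lemma~\ref{lem:index}(d), the integral of $e^{\zeta_i}$ over the outcomes in $c_i$, with all other outcomes fixed, is at most $2$. Integrating over $c_1$, then $c_2$, and so on, we obtain
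\[
\E\exp(\zeta_1+\dots+\zeta_k)\le2^k .
\]

\textbf{Step 2: All orders at once.}
There are $(SA|\cQ|)^k$ choices of length $k$. Therefore
\[
\Sigma=\sum_{k\ge1}(4SA|\cQ|)^{-k}\sum_{x^1,\dots,x^k}\ \sum_{q_1,\dots,q_k}\exp(\zeta_1+\dots+\zeta_k)
\]
has mean at most one, and $X=[\ln\Sigma]_+$ has unit tail. For all choices simultaneously,
\begin{equation}\label{eq:allorders}
\zeta_1+\dots+\zeta_k\le k\ln(12SAT^2)+X.
\end{equation}

\textbf{Step 3: The actual run.}
If $m=0$ there is nothing to prove. Otherwise, let $t_1<\dots<t_m$ be the rounds with $\xi_t=1$, and take $k=m$ and $x^i=x_{t_i}$. The batches active in round $t_i$ are exactly the $(x,J_i(x))$, and $b_{t_i}=c_i$. If $\spn(W_{t_i})\le3R$, Lemma~\ref{lem:round} provides $q_i\in\cQ$ with $Z_{t_i}\le\zeta_i+1$. If not, then $Z_{t_i}=0$ and any $q_i$ will do. Since $\zeta_i$ involves no $q_l$ with $l\ne i$, these choices are compatible. The lemma follows from \eqref{eq:allorders} and $12e\le33$.
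\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hazard}]
Since $1-e^{-y}\ge y/(1+y)$, we have $\Prob(\xi_t=1\mid\cF_t)\ge1/(17n_t)$. This gives the first claim. If $\phi_t\le K$, then $1-e^{-\phi_t/K}\ge\phi_t/(2K)$, and so
\[
\E\big[e^{-\xi_t\phi_t/K}\mid\cF_t\big]\le1-\frac{\phi_t}{34Kn_t}\le\exp\Big(-\frac{\phi_t}{34Kn_t}\Big).
\]
Hence $\exp\big(K^{-1}\sum_t(\phi_t/(34n_t)-\xi_t\phi_t)\big)$ has mean at most one. Markov's inequality gives the second claim.
\end{proof}

\section{The Effect of the Random Refresh Rule}

\begin{lemma}\label{lem:sizes}
Under the random rule, fix $x$ and write $n_j=n_{x,j}$.
\begin{enumerate}
\item[(a)] The process $2^jn_j^{-1/2}$ is a supermartingale. Moreover, $\E\sum_j1/n_j\le2$ and $\E\#\{j:n_j\le T\}\lesssim\Lambda$.
\item[(b)] For every $c\ge0$, the sum $\Omega=\sum_{j\ge0}\omega(c\sqrt{n_j})$ satisfies $\E\Omega\le21$ and $\E e^{\Omega/42}\le2$.
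\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:sizes}, $\E[n_{j+1}^{-1/2}\mid n_0,\dots,n_j]\le\frac{\sqrt\pi}4n_j^{-1/2}\le\frac12n_j^{-1/2}$. Thus $\E n_j^{-1}\le\E n_j^{-1/2}\le2^{-j}$ and $\Prob(n_j\le T)\le\min\{1,2^{-j}\sqrt T\}$. Sum over $j$.

(b) Let $c>0$ and $y_j=c\sqrt{n_j}$. Suppose that the chain first enters $(2^{k-1},2^k]$ at step $j$. By (a) and Markov's inequality, $y_{j+i}\le2^k$ has conditional probability at most $2^{1-i}$. So the expected number of visits to this interval is at most $3$. The suprema of $\omega$ on these intervals, over $k\in\mathbb Z$, sum to $2/(1-2^{-1/2})<7$. Hence $\E\Omega\le21$, and this holds from any starting size.

We finish with Khas'minskii's argument. We have $\Omega^l\le l!\sum_{j_1\le\dots\le j_l}\prod_i\omega(y_{j_i})$. Summing over $j_l$, then $j_{l-1}$, and so on, the Markov property gives $\E\Omega^l\le l!\,21^l$. Summing the exponential series gives $\E e^{\Omega/42}\le2$.
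\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:episodes}]
Let $G_x=\sup_j2^jn_{x,j}^{-1/2}$. These variables are independent. By Lemma~\ref{lem:sizes}(a) and Ville's maximal inequality, $\Prob(G_x>y)\le1/y$. Hence $\E G_x^{1/2}\le2$.

Suppose that $x$ is visited $T_x$ times and refreshed $j$ times in the first $T$ rounds. Then $n_{x,j}\le1+T_x$, and so $2^j\le G_x\sqrt{1+T_x}$. Taking logarithms and using concavity,
\[
m\le\frac{SA}2\log_2\Big(1+\frac T{SA}\Big)+2\log_2\prod_xG_x^{1/2}.
\]
The product has mean at most $2^{SA}$. Jensen's and Markov's inequalities give the two claims.
\end{proof}

\section{Technical Lemmas for the Indices and Value Iteration}\label{app:tech}

\begin{lemma}\label{lem:index}
Let $b$ consist of $n$ independent outcomes of law $P_x$. In the probability statements below, $f$ and $\tau$ do not depend on these outcomes.
\begin{enumerate}
\item[(a)] $M_b^\tau$ is monotone and commutes with adding constants. Also $M_b^\tau(f)\ge\max\{\hat P_bf,\ \sup f-\tau\}$.
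\item[(b)] $M_b^{\tau+\tau'}(f+f')\le M_b^\tau(f)+M_b^{\tau'}(f')$. In particular, $M_b^\tau(f)$ is nonincreasing in $\tau$.
\item[(c)] $\Prob(M_b^\tau(f)\le P_xf-y)\le e^{-ny/\tau}$ for $y\ge0$.
\item[(d)] If $\tau\ge2\spn(f)$, then for every realisation of the batch,
\[
M_b^\tau(f)\le P_xf+\frac{2\Var_x(f)}\tau+\frac{\tau Z_b^\tau(f)}n .
\]
Moreover, $Z_b^\tau(f)$ has unit tail and $\E e^{Z_b^\tau(f)}\le2$.
\item[(e)] $Z_b(W)\le n\KL(\hat p_b\|p_x)$ for every $W\in\mathbb R^{\cS}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathrm{GM}$ for the geometric mean over the batch, and $\mu=P_xf$. On nonnegative functions, $\mathrm{GM}$ is monotone, superadditive and at most $\hat P_b$. Parts (a) and (b) follow from these properties and \eqref{eq:M}. For the last claim in (b), take $f'=0$ and use $M_b^{\tau'}(0)=0$.

(c) The event implies that $c=\mu-y+\tau$ is feasible in \eqref{eq:M}. If $c<\sup f$, this is impossible. Otherwise, the product $\prod_i\big((c-f(Y_i))/\tau\big)$ is nonnegative, has mean $(1-y/\tau)^n$, and is at least one on the event. Apply Markov's inequality.

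(d) Let $w=(f-\mu)/\tau$, so that $|w|\le1/2$, and let $y=2\Var_x(f)/\tau+\tau Z_b^\tau(f)/n$. By \eqref{eq:Z},
\[
\mathrm{GM}(\mu+\tau-f)=\tau\exp\big(\hat P_b\ln(1-w)\big)\ge\tau e^{-y/\tau}\ge\tau-y.
\]
By superadditivity, $c=\mu+\tau+y$ is feasible in \eqref{eq:M}, which proves the inequality. Next, $v=1/(1-w)$ satisfies $v\le1+w+2w^2$. Hence $\ln P_xv\le2\Var_x(f)/\tau^2$. The expression inside the brackets in \eqref{eq:Z} is therefore at most
\[
G=n\big(\hat P_b\ln v-\ln P_xv\big),
\]
and $\E e^G=1$. Both probability claims follow, the second from $e^{[G]_+}\le1+e^G$.

(e) If $f=W$, then $v$ depends only on the next state, and $G\le n\KL(\hat p_b\|p_x)$ by the variational formula for relative entropy.
\end{proof}

\begin{lemma}\label{lem:optimism}
In the setting of Lemma~\ref{lem:index}, for $\ell\ge1$,
\[
\Prob\Big(\inf_{\tau>0}\big[M_b^\tau(f)+\ell\tau/n\big]<P_xf\Big)\le2\log_2(4n)\,e^{-\ell/4}.
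\]
\end{lemma}

\begin{proof}
Let $d=\sup f-P_xf$. If $d=0$, then $M_b^\tau(f)\ge\hat P_bf=P_xf$ for all $\tau$, almost surely. Let $d>0$. By Lemma~\ref{lem:index}(a), a violating $\tau$ must exceed $d$. Put $K=\lceil\log_2n+\ell\rceil$.

A violation with $\tau\in(2^{k-1}d,2^kd]$ implies $M_b^{2^kd}(f)\le P_xf-\ell2^kd/(2n)$. By Lemma~\ref{lem:index}(c), this has probability at most $e^{-\ell/2}$ for each $k=1,\dots,K$. A violation with $\tau>2^Kd$ implies $\sup f-\hat P_bf\ge2^\ell d$. By Markov's inequality, this has probability at most $2^{-\ell}\le e^{-\ell/2}$. The total is at most $(\log_2(4n)+\ell)e^{-\ell/2}\le2\log_2(4n)e^{-\ell/4}$.
\end{proof}

Call a map $U:\mathbb R^{\cS}\to\mathbb R$ \emph{admissible} if it is monotone, commutes with adding constants, and satisfies $\min V\le U(V)\le1+\max V$. By Lemma~\ref{lem:index}(a), all indices and all finite minima of indices are admissible.

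\begin{lemma}\label{lem:plan}
Let the maps $U_x$ in \eqref{eq:L} be admissible.
\begin{enumerate}
\item[(a)] $\cL$ is a monotone contraction in the supremum norm. Its fixed point $V$ lies in $[0,N]^{\cS}$, and $\cL v\ge v$ implies $V\ge v$.
\item[(b)] $V^{x,q}$ is well defined, and $\|V^{x,q}-V\|_\infty\le|q-U_x(V)|$.
\item[(c)] Suppose that for each $z$ there is $u_z\in[-K,0]^{\cS}$ with $u_z(z)=0$ and $\max_aU_{s,a}(u_z)\ge u_z(s)+1$ for all $s\ne z$. Then $\spn(V)\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A monotone map that commutes with adding constants is nonexpansive. This applies to the $U_x$, to the maximum over actions and to $\clip_B$. So $\cL$ is monotone and contracts by the factor $N/(N+1)$. It maps $[0,N]^{\cS}$ into itself. If $\cL v\ge v$, then the iterates of $v$ increase to $V$.

(b) The modified operator is a contraction for the same reason. With $\epsilon=\|V^{x,q}-V\|_\infty$, nonexpansiveness gives $\epsilon\le\frac N{N+1}\max\{\epsilon,|q-U_x(V)|\}$.

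(c) Let $z$ maximise $V$, and let $\epsilon=\max_s[V(z)+u_z(s)-V(s)]$, attained at $s$. Suppose that $\epsilon>0$. Then $V(s)<V(z)$. In particular $s\ne z$, and $s$ is not clipped, since a clipped coordinate is maximal. We have $V\ge u_z+V(z)-\epsilon$, with equality at $s$. Therefore
\[
(1+1/N)V(s)=\max_aU_{s,a}(V)\ge V(s)+1.
\]
This gives $V(s)\ge N\ge V(z)$, a contradiction. So $V\ge V(z)+u_z\ge V(z)-K$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $V$ be as in Lemma~\ref{lem:plan}, with $N\le T$ and $\spn(V-h^*)\le3R$. Let $b$ be a batch of $x$ with $n_b\le T$. Then some $q\in\cQ$ satisfies, for both signs,
\[
Z_b\big(\pm(V-h^*)\big)\le Z_b\big(\pm(V^{x,q}-h^*)\big)+1.
\]
\end{lemma}

\begin{proof}
Since $U_x(V)\in[0,T+1]$, Lemma~\ref{lem:plan}(b) gives $q\in\cQ$ with $\|V^{x,q}-V\|_\infty\le1/(2T)$. Both arguments of $Z_b$ then have span at most $4R$. Their normalisations $w=(W-P_xW)/\tau_0$ take values in $[-\frac1{12},\frac1{12}]$ and differ by at most $1/(T\tau_0)$. On this interval, $-\ln(1-w)$ and $2w^2$ have Lipschitz constants $\frac{12}{11}$ and $\frac13$. So the two values of \eqref{eq:Z} differ by at most $2n_b/(T\tau_0)\le1$.
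\end{proof}

The next lemma is a form of the usual total-variance argument \citep{azar,mvp}. \citet{lee} use a quadratic term in a similar way to absorb a variance.

\begin{lemma}\label{lem:drift}
Let $K>0$. For a vector $W$ with $\spn(W)\le K$, a pair $x=(s,a)$ and numbers $\alpha,\beta\ge0$, consider the condition
\begin{equation}\label{eq:drift}
P_xW-W(s)\ge\alpha-\beta-\frac{\Var_x(W)}{8K}.
\end{equation}
\begin{enumerate}
\item[(a)] Let $\bar W=W-\min W$ and $\Phi=\bar W+\bar W^2/(2K)$. Then $0\le\Phi\le\frac32K$ and $\Var_x(\Phi)\le4\Var_x(W)$. Under \eqref{eq:drift},
\[
P_x\Phi-\Phi(s)\ge\alpha-2\beta+\frac{\Var_x(W)}{4K}.
\]
\item[(b)] Let $W_t$ be any $\cF_t$-measurable vectors, and let $m'$ be the number of times they change up to round $T$. There is a variable $X$ with unit tail with the following property. If, for all $t\le T$, $\spn(W_t)\le K$ and \eqref{eq:drift} holds for $W_t,x_t,\alpha_t,\beta_t$, then
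\[
\sum_t\Big(\alpha_t+\frac{\Var_{x_t}(W_t)}{8K}\Big)\le2\sum_t\beta_t+\frac32K(m'+1)+32KX.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\varphi(w)=w+w^2/(2K)$ has derivative in $[1,2]$ on $[0,K]$, which gives the first two claims. Also $P_x\Phi=\varphi(P_x\bar W)+\Var_x(W)/(2K)$. By the mean value theorem, $\varphi(P_x\bar W)-\varphi(\bar W(s))=c\,(P_xW-W(s))$ for some $c\in[1,2]$. Under \eqref{eq:drift}, this is at least $\alpha-2\beta-\Var_x(W)/(4K)$.

(b) Let $\Phi_t$ be the transform of $W_t$ if $\spn(W_t)\le K$, and zero otherwise. Fact~\ref{fact:mart} with $\eta=1/(32K)$ gives
\[
\sum_t\big(P_{x_t}\Phi_t-\Phi_t(s_{t+1})\big)\le\sum_t\frac{\Var_{x_t}(W_t)}{8K}+32KX.
\]
The sum $\sum_t(\Phi_t(s_{t+1})-\Phi_t(s_t))$ telescopes between changes, so it is at most $\frac32K(m'+1)$. Add the two bounds and apply (a).
\end{proof}

\begin{lemma}\label{lem:fixed}
\begin{enumerate}
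\item[(a)] Let $D<\infty$. For each $z$ there is a deterministic vector $u_z\in[-\frac32D,0]^{\cS}$ with $u_z(z)=0$ such that every $s\ne z$ has a pair $x=(s,a)$ with
\[
P_xu_z-\frac{\Var_x(u_z)}{16D}\ge u_z(s)+1.
\]
\item[(b)] If $\nu$ is a stationary law of the state-action pairs under a stationary policy, then $\sum_x\nu(x)\sigma_x^2\le17H$. Along the run, $\sum_t\sigma_{x_t}^2\le33HT+512H^2(1+X)$ for some $X$ with unit tail.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s\ne z$ we have $d_z(s)=1+\min_aP_{s,a}d_z$. So, for a minimising action, $W=-d_z$ satisfies \eqref{eq:drift} with $K=D$, $\alpha=1$ and $\beta=0$. Its transform $\Phi$ is largest at $z$. Take $u_z=\Phi-\Phi(z)$ and apply Lemma~\ref{lem:drift}(a).

(b) For every $x=(s,a)$, we have $h^*(s)-P_xh^*=\Delta(x)+P_xr-g^*\ge-1$. So $W=-h^*$ satisfies \eqref{eq:drift} with $K=H$, $\alpha=0$ and $\beta=1$. Averaging Lemma~\ref{lem:drift}(a) under $\nu$ gives $\sum_x\nu(x)\Var_x(h^*)\le8H$. Lemma~\ref{lem:drift}(b) with $m'=0$ gives $\sum_t\Var_{x_t}(h^*)\le16HT+12H^2+256H^2X$. Finally, $\sigma_x^2\le\frac12+2\Var_x(h^*)$.
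\end{proof}

\section{Useful Existing Results}

\begin{fact}[Exponential inequality]\label{fact:mart}
If $\E Y=0$ and $|Y|\le1$, then $\E e^Y\le e^{\Var(Y)}$, because $e^y\le1+y+y^2$ on $[-1,1]$. Consequently, let $\eta>0$ be a constant and let $Y_t$ be $\cF_{t+1}$-measurable, with $\E[Y_t\mid\cF_t]=0$ and $|Y_t|\le1/\eta$. Then, for some $X$ with unit tail,
\[
\sum_tY_t\le\eta\sum_t\Var(Y_t\mid\cF_t)+X/\eta .
\]
\end{fact}

\begin{fact}[\citealp{agrawal}]\label{fact:kl}
Let $\hat p$ be the empirical law of $n$ independent samples from a law $p$ on $S$ points. Then $\E e^{t\KL(\hat p\|p)}\le(1-t/n)^{-(S-1)}$ for $0\le t<n$. Taking $t=n/2$ gives $\Prob\big(n\KL(\hat p\|p)>2S+\ell\big)\le e^{-\ell/2}$.
\end{fact}

\begin{fact}[{\citealp[Theorem 5]{jaksch}}]\label{fact:lb}
Let $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$. For every algorithm, there is an MDP with $S$ states, $A$ actions and diameter at most $D$ on which $\E\,\Reg(T)\ge0.015\sqrt{DSAT}$.
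\end{fact}

\end{document}
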